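# THE MULTISCALE FORGETRON: OPTIMAL TRACKING WITH A KERNEL-BASED PERCEPTRON ON A BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Forgetron of Dekel, Shalev-Shwartz and Singer stores at most $B$ examples and competes with every fixed hypothesis of sufficiently small norm. Known extensions to moving competitors pay about $\sqrt B$ mistakes per unit of path length. We present deterministic algorithms that pay only $O(\log^2B)$ mistakes per unit of squared 2-variation, and we determine the optimal trade-off, including its leading constant. If the competitor has norm $u\sqrt{B+1}$ for a fixed $u\in(0,1)$, hinge-loss $L$ and squared 2-variation $V$, then the minimax number of mistakes of deterministic algorithms is, up to an additive $B$, the solution of
$$(1-u)M=L+\Big(\frac{\log B}{\pi}+O(1)\Big)\sqrt{VM}.$$
A self-tuned algorithm attains the same leading constant without knowing $u$, $L$ or $V$.

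**Key words.** online classification, kernel methods, memory budget, tracking, minimax mistake bounds

**AMS subject classifications.** 68T05, 68Q32

## 1. Introduction

The kernel Perceptron [13] stores an example whenever it errs, so its memory and prediction time keep growing as long as it keeps erring. This is most troublesome when the target changes over time, because then the mistakes never stop. A *budget* algorithm avoids this growth by never storing more than $B$ examples.

Dekel, Shalev-Shwartz and Singer [5] gave the first mistake bound for such an algorithm. For $B\ge83$, the number of mistakes of their Forgetron satisfies
$$M\le2\|g\|^2+4L, \tag{1.1}$$
where $g$ is any fixed hypothesis of norm at most $\frac14\sqrt{(B+1)/\log(B+1)}$ and $L$ is its cumulative hinge-loss. They also showed that norm $\sqrt{B+1}$ is out of reach for deterministic algorithms. Liao et al. [12] extended the deterministic range to $\sqrt B/4$, again for a fixed competitor.

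For a moving competitor $g_1,\dots,g_T$, the usual measure of drift is the path length $P=\sum_t\|g_{t+1}-g_t\|$ [8]. The best bound on a budget that we know of is due to Cavallanti, Cesa-Bianchi and Gentile [3]. When the norms are at most a constant fraction of $\sqrt B$, their randomized algorithm makes $O(L+P\sqrt B+B^{3/2})$ mistakes in expectation. Related analyses appear in [14, 2].

In this paper we measure drift by the squared 2-variation $V$, which is the largest sum of squared displacements along a subsequence of the competitor. Write $U=\max_t\|g_t\|$. We prove three results.

- **A stronger form of (1.1).** For every $B\ge1$ and every competitor with $U\le\frac12\sqrt{B+1}$, a deterministic algorithm that knows only $B$ satisfies (Thm. 5.1)
$$M\le2U^2+4L+4\Big(\frac{\log(B+1)}\pi+2\Big)^2V .$$
- **The minimax bound.** A tuned version handles every $U<\sqrt{B+1}$. For each fixed ratio $U/\sqrt{B+1}$, it is optimal among deterministic algorithms up to a factor $1+O(1/\log B)$ and an additive $B+O(1)$ (Thm. 2.1).
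- **Adaptivity.** A self-tuned version attains the optimal leading constant for all $L$ and $V$ and all such ratios at once. It also satisfies a deterministic path-length bound, with an additive $B$ in place of $B^{3/2}$ (Thm. 6.2).

For a fixed competitor it is enough to empty the memory whenever it overflows, as in the flush-when-full rule for paging. The real difficulty lies in the drift term. The Forgetron shrinks all stored weights by a common factor. Our algorithm, the *multiscale Forgetron*, combines many shrinking rates. Each rate controls the competitor's movement on one time scale, and a Fourier inequality adds up the scales with no loss in the leading constant.

Several ingredients come from work without a budget. Kernels on the time axis, and the equivalent temporal features, are used in [7, 15, 9, 10]. In particular, Jacobsen et al. [10] use a spectral density roughly inversely proportional to frequency, as we do. The closest guarantee is that of Jacobsen and Orabona [9]. Their locally averaged squared path length is at most $V$, so their regret bound is of order $\sqrt{(U^2+V)T}$ up to polylogarithmic factors that depend on the horizon. Our bounds respect a strict budget, do not depend on $T$, and have a sharp constant.

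The squared logarithm is the one familiar from the Rademacher–Menshov inequality, and $\frac1\pi\log n$ is the asymptotic norm of triangular truncation [1]. Our self-tuning step uses the Prod update [4], a mixture of learning rates as in [11], and the idea of protecting one baseline at a constant cost [6]. The proofs below do not rely on any of these results.

Sec. 2 defines the problem and states the minimax theorem. Secs. 3 and 4 study restarting and shrinking separately. Sec. 5 combines them in the basic algorithm, and Sec. 6 derives the self-tuned algorithm. The lower bounds are in Sec. 7, and Sec. 8 closes with a discussion.

## 2. Problem Setting

Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_K$. On round $t$ the algorithm holds a hypothesis
$$f_t=\sum_{i\in I_t}\alpha_{i,t}K(\mathbf x_i,\cdot),\qquad I_t\subseteq\{1,\dots,t-1\},\quad |I_t|\le B .$$
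It receives an instance $\mathbf x_t$, predicts $\mathrm{sign}(f_t(\mathbf x_t))$, and then sees the label $y_t\in\{-1,+1\}$. The set $I_t$ is the *active set*. We always assume $K(\mathbf x_t,\mathbf x_t)\le1$.

As in [5], $M$ counts the rounds with $y_tf_t(\mathbf x_t)\le0$. Our lower bounds also hold if $\mathrm{sign}(0)$ is a fixed label. Logarithms are natural, $B\ge1$, and $n=B+1$.

A *competitor* is any sequence $g_1,\dots,g_T\in\mathcal H_K$, possibly chosen in hindsight. Its norm, loss and squared 2-variation are
$$U=\max_t\|g_t\|,\qquad L=\sum_t\max\{0,1-y_tg_t(\mathbf x_t)\},\qquad V=\max_{t_0<\dots<t_p}\ \sum_{i=1}^{p}\|g_{t_i}-g_{t_{i-1}}\|^2 .$$
The last maximum is over subsequences of every length. In our mistake bounds these quantities may be replaced by upper bounds on them. We set
$$u=\frac U{\sqrt n},\qquad \lambda_-=\frac{\log n}\pi-\frac18,\qquad \lambda_+=\frac{\log n}\pi+2 .$$
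Given $L$ and $V$, and for $u<1$, let $F(u,\lambda)$ be the largest solution $x$ of $(1-u)x=L+\lambda\sqrt{Vx}$. Explicitly,
$$\sqrt{F(u,\lambda)}=\frac{\lambda\sqrt V}{2(1-u)}+\sqrt{\frac{\lambda^2V}{4(1-u)^2}+\frac L{1-u}} . \tag{2.1}$$

Consider all kernels and all sequences of examples that admit a competitor with norm at most $U$, loss at most $L$ and squared 2-variation at most $V$. Let $M^\star$ be the smallest worst-case number of mistakes that a deterministic algorithm with budget $B$ can guarantee on them. The algorithm may know $K,U,L$ and $V$.

**THEOREM 2.1.** *Let $L\ge0$, $V>0$ and $1/(1+\lambda_-)\le u<1$. Then*
$$\lfloor F(u,\lambda_-)\rfloor\ \le\ M^\star\ \le\ F(u,\lambda_+)+B .$$
*The upper bound holds for every $u\in(0,1)$.*

We prove the upper bound in Sec. 5 and the lower bound in Sec. 7. By Eq. (2.1), the two values of $F$ differ by a factor of at most $(\lambda_+/\lambda_-)^2=1+O(1/\log n)$. For instance, when $L=0$, the optimal number of mistakes per unit of variation is asymptotically
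$$\frac{\log^2B}{\pi^2(1-u)^2}.$$

*On the choice of a measure of drift.* We always have $V\le2UP$, but $V$ can be much smaller. Suppose that the competitor is a sum of $\lfloor n/4\rfloor$ members of an orthonormal family, and that on $p$ occasions one member is exchanged for another. Then $P=\sqrt2\,p$ and $V=2p$. The path-length bound charges order $\sqrt B$ for each exchange, whereas ours charges order $\log^2B$.

The maximum over subsequences in the definition of $V$ is needed. An adversary can spread any move over many uninformative rounds, which makes the sum of squared *consecutive* steps arbitrarily small. See [9] for a related impossibility result.

## 3. The Restarting Perceptron

All of our algorithms work in *epochs*. They store the first $B$ misclassified examples of an epoch. On the $n$th mistake they empty the active set and begin a new epoch. An epoch with $n$ mistakes is *complete*. We write $M'$ for the number of mistakes in complete epochs, so $M\le M'+B$.

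Fix an epoch with $r$ mistakes, $1\le r\le n$. If its $k$th mistake occurs on round $t$, write $z_k=y_tK(\mathbf x_t,\cdot)$, so that $\|z_k\|\le1$. Within the epoch we reindex and denote the competitor's hypothesis on that round by $g_k$. Put
$$S_k=z_1+\dots+z_k,\qquad d_k=g_{k+1}-g_k\quad(k<r).$$
Let $L_e,V_e,P_e$ be the loss, squared 2-variation and path length of $g_1,\dots,g_r$. Subsequences from different epochs can be concatenated, so
$$\sum_eL_e\le L,\qquad\sum_eV_e\le V,\qquad\sum_eP_e\le P . \tag{3.1}$$

The hinge-loss of $g_k$ is at least $1-\langle g_k,z_k\rangle$. Summing over $k$ gives
$$r\le L_e+U\|S_r\|+D,\qquad\text{where}\quad D=\sum_{k=1}^r\langle g_k-g_r,z_k\rangle=-\sum_{k=1}^{r-1}\langle d_k,S_k\rangle . \tag{3.2}$$
We call $D$ the *drift term*. An algorithm must keep both $\|S_r\|$ and $D$ small.

The *restarting Perceptron* predicts with $S_{k-1}$ until its $k$th mistake. Then $\langle S_{k-1},z_k\rangle\le0$, so $\|S_k\|^2\le k$. For $u<1$, Eq. (3.2) yields $M\le B+(L+P\sqrt B)/(1-u)$. However, this algorithm cannot have a polylogarithmic coefficient on $V$.

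**LEMMA 3.1.** *There are arbitrarily long sequences with $U=1$, $L=0$ and $V\le6T/\sqrt n$ on which the restarting Perceptron errs on every round.*

*Proof.* Use the linear kernel on $\mathbb R^2$, positive labels, unit instances, and $g_t=\mathbf x_t$. Begin each epoch after the first by repeating the previous instance. For $k\ge1$, let $z_{k+1}$ be $S_k/\|S_k\|$ rotated counterclockwise by a right angle.

Every round is a mistake, and $\|S_k\|=\sqrt k$. The angle between $S_k$ and $S_{k+1}$ is $\arctan(1/\sqrt k)\le1/\sqrt k$. Hence each epoch adds at most $\sqrt2+2\sqrt n\le3\sqrt n$ to $P$. Take $T$ to be a multiple of $n$ and use $V\le2P$. □

## 4. Shrinking at Many Rates

The restarting Perceptron fails because it reacts too slowly to recent examples. Shrinking, as used in [5], gives these examples more weight. For a shrinking coefficient $\phi\in(0,1)$, define
$$v_0=0,\qquad v_k=\phi v_{k-1}+z_k,\qquad b_k=\langle\phi v_{k-1},z_k\rangle . \tag{4.1}$$
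Thus $b_k$ is the margin of the shrunken hypothesis $\phi v_{k-1}=\sum_{i<k}\phi^{k-i}z_i$ on the $k$th mistake.

For a finite sequence $a=(a_k)$ in $\mathcal H_K$ and $\phi\in[0,1]$, define the *energy*
$$Q_\phi(a)=\sum_{i,k}\phi^{|i-k|}\langle a_i,a_k\rangle ,$$
with $0^0=1$. In particular, $Q_0(z)\le r$ and $Q_1(z)=\|S_r\|^2$. Our aim is to bound the drift term by the energies of $z$.

**LEMMA 4.1.** *For every $\phi\in(0,1)$,*
$$Q_\phi(z)=\sum_{k=1}^r\big(\|z_k\|^2+2b_k\big)\ \ge\ (1-\phi^2)\sum_{k=1}^r\|v_k\|^2 .$$

*Proof.* The equality groups the terms of $Q_\phi(z)$ by their larger index. For the inequality, sum the identities $\|z_k\|^2+2b_k=\|v_k\|^2-\phi^2\|v_{k-1}\|^2$. □

The energies of the competitor's increments are controlled by the 2-variation.

**LEMMA 4.2.** *For every $\phi\in[0,1]$ we have $0\le Q_\phi(d)\le V_e$.*

*Proof.* Split $\{1,\dots,r-1\}$ into blocks by cutting between each pair of neighbors independently with probability $1-\phi$. Indices $i$ and $k$ share a block with probability $\phi^{|i-k|}$. Therefore
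$$Q_\phi(d)=\mathbb E\sum_{\text{blocks }A}\Big\|\sum_{k\in A}d_k\Big\|^2 .$$
Each inner sum telescopes. For every outcome, the total is thus a sum of squared displacements along a subsequence of $g_1,\dots,g_r$. □

It is convenient to index the coefficients by a frequency $s>0$. Let $\phi(s)$ be the unique root in $(0,1)$ of $(1-\phi)^2=s^2\phi$. For $\phi=\phi(s)$, the relations $1-\phi=s\sqrt\phi$ and $1+\phi\ge2\sqrt\phi$ give
$$\frac\phi{1-\phi}\le\frac1s,\qquad\frac{1-\phi}{1+\phi}\le\frac s2,\qquad\frac{1-\phi^2}\phi\ge2s . \tag{4.2}$$

We use Fourier series $\hat a(\theta)=\sum_ka_ke^{\mathrm ik\theta}$ in the complexification of $\mathcal H_K$. An integral without limits is over $[-\pi,\pi]$ with measure $d\theta/2\pi$. The Poisson kernel
$$\Pi_\phi(\theta)=\sum_{h\in\mathbb Z}\phi^{|h|}e^{\mathrm ih\theta}=\frac{1-\phi^2}{|1-\phi e^{\mathrm i\theta}|^2},\qquad 0\le\phi<1,$$
satisfies $\int\Pi_\phi=1$ and $Q_\phi(a)=\int\Pi_\phi\|\hat a\|^2$. Write $\omega=|1-e^{\mathrm i\theta}|$. For $\phi=\phi(s)$ we have
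$$|1-\phi e^{\mathrm i\theta}|^2=\phi\,(s^2+\omega^2),\qquad\text{and hence}\qquad\Pi_\phi\ge\frac{2s}{s^2+\omega^2}. \tag{4.3}$$

We now fix a grid of rates:
$$\delta=\frac1{10+\log n},\qquad q=1+\delta,\qquad s_j=q^{-j},\qquad\phi_j=\phi(s_j).$$
Let $m(r)$ be the least positive integer with $q^{m(r)}\ge r$, and let $J=m(n)=O(\log^2n)$. Note that $q^{m(r)}\le qr$.

For $m\ge1$, define weights $\mu_m(\phi)$ as follows. Put weight $2/\pi$ on $\phi=0$, weight $\delta/\pi$ on each of $\phi_1,\dots,\phi_m$, and an additional weight $c=1/\pi+1/\sqrt2$ on $\phi_m$. Since $\log q\ge2\delta/(2+\delta)$, we have
$$\delta J\le\delta+(1+\delta/2)\log n\le\log n+0.6 .$$
For $m\le J$, the total weight is therefore
$$|\mu_m|\le\frac{\log n+2.6}\pi+c\le\lambda_+ . \tag{4.4}$$

The following inequality is the core of both upper bounds. It holds regardless of the algorithm that produced $z_1,\dots,z_r$.

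**LEMMA 4.3.** *If $m\ge m(r)$, then*
$$D\le\sqrt{V_e}\ \sum_\phi\mu_m(\phi)\sqrt{Q_\phi(z)} .$$

*Proof.* Define $v_k$ by Eq. (4.1) with coefficient $\phi_m$. Then $z_k=\phi_m(v_k-v_{k-1})+(1-\phi_m)v_k$, and summation by parts gives
$$D=(1-\phi_m)\sum_{k=1}^r\langle g_k-g_r,v_k\rangle-\phi_m\sum_{k=1}^{r-1}\langle d_k,v_k\rangle . \tag{4.5}$$

We have $\|g_k-g_r\|^2\le V_e$ for every $k$. By Cauchy–Schwarz and Lemma 4.1, the first term of Eq. (4.5) is at most
$$\sqrt{rV_e\,\frac{1-\phi_m}{1+\phi_m}\,Q_{\phi_m}(z)}\ \le\ \frac1{\sqrt2}\sqrt{V_e\,Q_{\phi_m}(z)} . \tag{4.6}$$
The last step uses Eq. (4.2) and $rs_m\le1$.

For the second term, extend $z$ and $d$ by zeros and continue the recursion for $v_k$ beyond $k=r$. Then $\hat v=\hat z/(1-\phi_me^{\mathrm i\theta})$. Parseval's identity and Eq. (4.3) give
$$\phi_m\Big|\sum_k\langle d_k,v_k\rangle\Big|\le\int\frac{\|\hat d\|\,\|\hat z\|}{\sqrt{s_m^2+\omega^2}} . \tag{4.7}$$

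We bound this multiplier by Poisson kernels. Split the integral below at $s_m<\dots<s_1<s_0=1$ and use $s_{j-1}-s_j=\delta s_j$:
$$\begin{aligned}
\frac1{\sqrt{s_m^2+\omega^2}}&=\frac2\pi\int_0^\infty\frac{ds}{s^2+s_m^2+\omega^2}\\
&\le\frac2\pi\Big(1+\sum_{j=1}^m\frac{\delta s_j}{s_j^2+\omega^2}+\frac{s_m}{s_m^2+\omega^2}\Big)\\
&\le\frac2\pi\Pi_0+\frac\delta\pi\sum_{j=1}^m\Pi_{\phi_j}+\frac1\pi\Pi_{\phi_m}.
\end{aligned}$$
The last line follows from Eq. (4.3) and $\Pi_0=1$. For each $\phi$, Cauchy–Schwarz and Lemma 4.2 give
$$\int\Pi_\phi\|\hat d\|\,\|\hat z\|\le\sqrt{Q_\phi(d)\,Q_\phi(z)}\le\sqrt{V_e\,Q_\phi(z)} .$$
Substituting into Eq. (4.7) and adding Eq. (4.6) produces exactly the weights $\mu_m$. □

## 5. The Multiscale Forgetron

By Eq. (3.2) and Lemma 4.3, it suffices to keep a weighted average of the energies small. Given $\beta\in(0,1)$, assign to an example of age $h$ the weight
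$$\kappa(h)=1-\beta+\frac\beta{|\mu_J|}\sum_\phi\mu_J(\phi)\,\phi^h ,$$
where age is measured in mistakes. Note that $\kappa(0)=1$. The resulting algorithm appears in Fig. 5.1. Once $\kappa$ is tabulated, a round takes at most $B$ kernel evaluations and $O(B)$ arithmetic operations.

> INPUT: kernel $K$; budget $B$; mixing weight $\beta$
>
> INITIALIZE: $k=1$, with no stored examples
>
> **For** $t=1,2,\dots$
>
> 1. Set $f_t=\sum_{i<k}\kappa(k-i)\,z_i$. Receive $\mathbf x_t$, predict $\mathrm{sign}(f_t(\mathbf x_t))$, and receive $y_t$.
> 2. **If** $y_tf_t(\mathbf x_t)>0$, change nothing.
> 3. **Else if** $k\le B$, store $z_k=y_tK(\mathbf x_t,\cdot)$ and increase $k$ by one.
> 4. **Else** discard all stored examples and set $k=1$.

FIG. 5.1. *The basic multiscale Forgetron.*

**THEOREM 5.1.** *For every sequence of examples and every competitor, the algorithm of Fig. 5.1 satisfies $M\le M'+B$, where*
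$$M'\le L+\sqrt{M'\Big(\frac{u^2M'}{1-\beta}+\frac{\lambda_+^2V}\beta\Big)} . \tag{5.1}$$
*Moreover, if $\beta=\frac12$, then for every competitor with $U\le\frac12\sqrt{B+1}$,*
$$M\le2U^2+4L+4\lambda_+^2V . \tag{5.2}$$

For a fixed competitor $V=0$, so Eq. (5.2) contains the Forgetron bound (1.1). Before proving the theorem we analyze a single epoch.

**LEMMA 5.2.** *In an epoch with $r$ mistakes,*
$$r\le L_e+\sqrt{r\Big(\frac{U^2}{1-\beta}+\frac{\lambda_+^2V_e}\beta\Big)} .$$

*Proof.* The $k$th mistake means that $\sum_{i<k}\kappa(k-i)\langle z_i,z_k\rangle\le0$. Consequently,
$$(1-\beta)Q_1(z)+\frac\beta{|\mu_J|}\sum_\phi\mu_J(\phi)Q_\phi(z)=\sum_{i,k}\kappa(|i-k|)\langle z_i,z_k\rangle\le r . \tag{5.3}$$
By Eq. (3.2) and Lemma 4.3,
$$r-L_e\le U\sqrt{Q_1(z)}+\sqrt{V_e}\sum_\phi\mu_J(\phi)\sqrt{Q_\phi(z)} .$$
Cauchy–Schwarz and Eq. (5.3) bound the right-hand side by
$$\sqrt r\,\sqrt{\frac{U^2}{1-\beta}+\frac{|\mu_J|^2V_e}\beta}.$$
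Finally, $|\mu_J|\le\lambda_+$ by Eq. (4.4). □

*Proof of Thm. 5.1.* Sum Lemma 5.2 over the $M'/n$ complete epochs. Cauchy–Schwarz and Eq. (3.1) then give Eq. (5.1).

For $\beta=\frac12$, the lemma and the inequality $\sqrt{ab}\le(a+b)/2$ show that every epoch satisfies
$$r\le2U^2+2L_e+2\lambda_+^2V_e .$$
If $2U^2\le n/2$, a complete epoch therefore satisfies $n\le4L_e+4\lambda_+^2V_e$. At most one epoch is incomplete, and summing over the epochs proves Eq. (5.2). □

*Proof of the upper bound in Thm. 2.1.* Write $F=F(u,\lambda_+)$ and $\nu=\sqrt{V/F}$, so that $L/F+u+\lambda_+\nu=1$. Choose $\beta=\lambda_+\nu/(u+\lambda_+\nu)$. Then
$$\frac{u^2}{1-\beta}+\frac{\lambda_+^2\nu^2}\beta=(u+\lambda_+\nu)^2 . \tag{5.4}$$
Suppose that $M'>F$. Then $V/M'<\nu^2$, and dividing Eq. (5.1) by $M'$ gives $1<L/F+u+\lambda_+\nu=1$. This is impossible, so $M\le F+B$. □

## 6. The Self-Tuned Multiscale Forgetron

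The optimal $\beta$ depends on the competitor. To dispense with it, we must bound every energy separately, since Eq. (5.3) bounds only their average. We must also leave the Perceptron inequality $\|S_r\|^2\le r$ almost intact, because a constant-factor loss there would reduce the range of admissible norms. We therefore start from the Perceptron hypothesis and add each shrunken hypothesis with a very small coefficient, which grows when that hypothesis would have helped.

Fix a tolerance $\varepsilon\in(0,1]$, with default value $1$. Let
$$\Gamma=\{2^{-i}:1\le i\le\lceil\log_2n\rceil\},\qquad N=J|\Gamma|,\qquad\Lambda=\log\frac{N(n+\varepsilon)}\varepsilon .$$
The algorithm keeps a number $W_{j,\gamma}$ for each $1\le j\le J$ and $\gamma\in\Gamma$, as shown in Fig. 6.1.

> INPUT: kernel $K$; budget $B$; tolerance $\varepsilon$
>
> INITIALIZE: $k=1$, with no stored examples and all $W_{j,\gamma}=\varepsilon/(2N)$
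>
> **For** $t=1,2,\dots$
>
> 1. Set $h_j=\sum_{i<k}\phi_j^{k-i}z_i$ and $f_t=\sum_{i<k}z_i+\sum_{j,\gamma}\gamma s_jW_{j,\gamma}h_j$.
> 2. Receive $\mathbf x_t$, predict $\mathrm{sign}(f_t(\mathbf x_t))$, and receive $y_t$.
> 3. **If** $y_tf_t(\mathbf x_t)\le0$:
>    - Multiply each $W_{j,\gamma}$ by $1+\gamma s_j\,y_th_j(\mathbf x_t)$.
>    - **If** $k\le B$, store $z_k=y_tK(\mathbf x_t,\cdot)$ and increase $k$ by one. **Else** initialize again.

FIG. 6.1. *The self-tuned multiscale Forgetron.*

All the $h_j$ share one active set, so a round still takes at most $B$ kernel evaluations. The algorithm stores $O(\log^3n)$ additional numbers, and an update takes $O(n\log^2n)$ arithmetic operations.

**LEMMA 6.1.** *In an epoch with $r$ mistakes, $\|S_k\|^2\le k+\varepsilon$ for all $k\le r$, and*
$$\sqrt{Q_{\phi_j}(z)}\le\sqrt r+3\sqrt{\Lambda/s_j}\qquad(1\le j\le J).$$

*Proof.* By Eq. (4.2), $\|h_j\|\le\phi_j/(1-\phi_j)\le1/s_j$. Every multiplier thus lies in $[\frac12,\frac32]$, and the numbers $W_{j,\gamma}$ stay positive.

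Consider the potential $\|S_k\|^2+2\sum_{j,\gamma}W_{j,\gamma}$, evaluated after the $k$th multiplicative update and before any restart. It starts at $\varepsilon$. If the $k$th mistake occurs on round $t$, the potential changes by exactly $\|z_k\|^2+2\langle f_t,z_k\rangle$, which is at most $1$. This proves the first claim. It also shows that $W_{j,\gamma}\le(n+\varepsilon)/2$ throughout.

Fix $j$, write $s=s_j$, $\phi=\phi_j$ and $Q=Q_\phi(z)$, and define $b_k$ by Eq. (4.1). Compare the initial and final values of $W_{j,\gamma}$. Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$,
$$\gamma s\sum_kb_k-\gamma^2s^2\sum_kb_k^2\le\sum_k\log(1+\gamma sb_k)\le\Lambda .$$
By Lemma 4.1 and Eq. (4.2),
$$\sum_kb_k^2\le\phi^2\sum_k\|v_{k-1}\|^2\le\frac{\phi^2}{1-\phi^2}\,Q\le\frac Q{2s}.$$
Lemma 4.1 also gives $Q\le r+2\sum_kb_k$. Combining these three inequalities,
$$Q\le r+\frac{2\Lambda}{\gamma s}+\gamma Q\qquad\text{for every }\gamma\in\Gamma. \tag{6.1}$$

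If $Q\le9\Lambda/s$, the second claim holds. Otherwise $\gamma^\star=\sqrt{2\Lambda/(sQ)}$ is less than $\frac12$. It is at least $1/n$, because $Q\le n^2$, $s\le1$ and $\Lambda\ge1$. Some $\gamma\in\Gamma$ is therefore within a factor $\sqrt2$ of $\gamma^\star$. For this $\gamma$, Eq. (6.1) gives
$$Q\le r+\Big(\sqrt2+\frac1{\sqrt2}\Big)\sqrt{\frac{2\Lambda Q}s}=r+3\sqrt{\frac{\Lambda Q}s}.$$
Solving for $\sqrt Q$ proves the second claim. □

**THEOREM 6.2.** *Let $u_\varepsilon=U/\sqrt{B+1-\varepsilon}$ and $\tilde\lambda=\lambda_++6\sqrt\Lambda$. For every sequence of examples and every competitor with $u_\varepsilon<1$, the algorithm of Fig. 6.1 satisfies*
$$M\le B+\min\Big\{F(u_\varepsilon,\tilde\lambda),\ \frac{L+P\sqrt{B+1}}{1-u_\varepsilon}\Big\}.$$
*If $u_\varepsilon\le\frac12$, it also satisfies $M\le2U^2+4L+4\tilde\lambda^2V+\varepsilon/2$.*

*Proof.* Take an epoch with $r$ mistakes and let $m=m(r)$. By Lemma 6.1 and $Q_0(z)\le r$,
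$$\sum_\phi\mu_m(\phi)\sqrt{Q_\phi(z)}\le\lambda_+\sqrt r+3\sqrt\Lambda\,\Big(\frac\delta\pi\sum_{j=1}^mq^{j/2}+c\,q^{m/2}\Big).$$
Summing the geometric series gives $\delta\sum_{j=1}^mq^{j/2}\le(\sqrt q+1)q^{(m+1)/2}$. Since $q^m\le qr$ and $q\le1.1$, the expression in parentheses is at most
$$\Big(\frac{q(\sqrt q+1)}\pi+c\sqrt q\Big)\sqrt r\le2\sqrt r .$$
Lemma 4.3 now gives $D\le\tilde\lambda\sqrt{V_er}$. We also have $\|S_k\|\le\sqrt n$ for $k<r$, so the second expression for $D$ in Eq. (3.2) gives $D\le P_e\sqrt n$. Hence
$$r\le L_e+U\sqrt{r+\varepsilon}+\min\big\{\tilde\lambda\sqrt{V_er},\ P_e\sqrt n\big\}. \tag{6.2}$$

In a complete epoch, $U\sqrt{n+\varepsilon}\le u_\varepsilon n$. Summing Eq. (6.2) over these epochs and using Cauchy–Schwarz, we obtain
$$(1-u_\varepsilon)M'\le L+\min\big\{\tilde\lambda\sqrt{VM'},\ P\sqrt n\big\}.$$
This proves the first bound.

For the second bound, use $\tilde\lambda\sqrt{V_er}\le r/4+\tilde\lambda^2V_e$ in Eq. (6.2). If $u_\varepsilon\le\frac12$, a complete epoch satisfies $n\le4L_e+4\tilde\lambda^2V_e$. In the incomplete epoch, $U\sqrt{r+\varepsilon}\le U^2+(r+\varepsilon)/4$ gives
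$$r\le2U^2+2L_e+2\tilde\lambda^2V_e+\varepsilon/2 .$$
Summing over the epochs finishes the proof. □

For $\varepsilon=1$, and indeed whenever $1/\varepsilon$ is polynomial in $n$,
$$\tilde\lambda=\frac{\log n}\pi+O\big(\sqrt{\log n}\big).$$
Fix $u\in(0,1)$ and let $B\to\infty$. By Eq. (2.1) and Thm. 2.1, the self-tuned algorithm then satisfies
$$M\le\Big(1+O\big(1/\sqrt{\log B}\big)\Big)(M^\star+1)+B ,$$
uniformly in $L\ge0$ and $V>0$. It thus has the same leading term as the best deterministic algorithm that is told $U$, $L$ and $V$ in advance.

## 7. Matching Lower Bounds

The adversary of [5] repeatedly presents a unit vector that the algorithm has forgotten. We use the same adversary, but let the competitor raise each coordinate around the times when that coordinate is requested. For this we need a profile with a high peak, a small norm and a small variation under translation.

**LEMMA 7.1.** *For every real $R\ge1$ there is a function $w:\mathbb Z\to\mathbb R$ such that, for all $h\in\mathbb Z$,*
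$$w(0)\ge\frac{\log(2\pi R)}\pi,\qquad\sum_iw(i)^2\le\frac R2,\qquad\sum_i\big(w(i+h)-w(i)\big)^2\le|h| .$$

*Proof.* Let $s=1/R$ and define $w$ by $\hat w=(s^2+\omega^2)^{-1/2}$. This function is real and even, so $w$ is real. Since $\omega\le|\theta|$,
$$w(0)\ge\frac1\pi\int_0^\pi\frac{d\theta}{\sqrt{s^2+\theta^2}}=\frac{\operatorname{arsinh}(\pi R)}\pi\ge\frac{\log(2\pi R)}\pi .$$
By Parseval's identity and Eq. (4.3), $\sum_iw(i)^2\le\frac1{2s}\int\Pi_{\phi(s)}=R/2$. For $h\ne0$, the third sum equals
$$\int\frac{|1-e^{\mathrm ih\theta}|^2}{s^2+\omega^2}\le\int\Big|\sum_{l=0}^{|h|-1}e^{\mathrm il\theta}\Big|^2=|h| .\qquad\square$$

**THEOREM 7.2.** *Let $0<\nu\le U$ and $R=\min\{n,U^2/\nu^2\}$. For every deterministic algorithm with budget $B$ and every $T$, there is a sequence of $T$ examples on which the algorithm always errs, and a competitor with norm at most $U$ and $V\le\nu^2T$, such that*
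$$y_tg_t(\mathbf x_t)\ge u+\nu\Big(\frac{\log R}\pi-\frac18\Big)\qquad\text{for all }t .$$

*Proof.* Use the linear kernel on the standard unit vectors $\mathbf e_1,\dots,\mathbf e_n$ of $\mathbb R^n$. On round $t$, some $\mathbf e_{i_t}$ is not the instance of any active example, so $f_t(\mathbf e_{i_t})=0$. Present this instance with label $+1$. Every round is then a mistake. (If ties are resolved as $+1$, negate the labels and the competitor.)

Take $w$ from Lemma 7.1 and define $p_t,g_t\in\mathbb R^n$ by
$$p_t(i)=\max\Big(\{0\}\cup\{w(t-\tau):1\le\tau\le T,\ i_\tau=i\}\Big),$$
$$g_t=a\mathbf 1+\nu p_t,\qquad\text{where}\quad a=\frac{U-\nu\sqrt{R/2}}{\sqrt n}.$$
Since $R\le U^2/\nu^2$, we have $a\ge0$. Since $R\le n$, we have $a\ge u-\nu/\sqrt2$.

Each round $\tau$ contributes to only one coordinate. Hence $\|p_t\|^2\le\sum_\tau w(t-\tau)^2\le R/2$, and
$$\|g_t\|\le a\sqrt n+\nu\sqrt{R/2}=U .$$
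Two maxima over the same index set differ by at most the largest difference of corresponding entries. Therefore
$$\|p_t-p_{t'}\|^2\le\sum_\tau\big(w(t-\tau)-w(t'-\tau)\big)^2\le|t-t'| ,$$
which implies $V\le\nu^2T$. Finally, the margin on round $t$ is at least
$$a+\nu w(0)\ge u+\nu\Big(\frac{\log R}\pi+\frac{\log2\pi}\pi-\frac1{\sqrt2}\Big),$$
and $\frac{\log2\pi}\pi-\frac1{\sqrt2}>-\frac18$. □

*Proof of the lower bound in Thm. 2.1.* Write $F=F(u,\lambda_-)$, $\nu=\sqrt{V/F}$ and $T=\lfloor F\rfloor$. Then $u+\lambda_-\nu=1-L/F$. The assumption on $u$ gives $\nu\le(1-u)/\lambda_-\le u$, so Thm. 7.2 applies with $R=n$. It forces $T$ mistakes. Its competitor has squared 2-variation at most $\nu^2T\le V$ and loss at most $TL/F\le L$. □

The restriction on $u$ in Thm. 2.1 is there because, for very small norms, it can pay to use only part of the budget. Thm. 7.2 remains tight in that regime. If $R<n$, run the basic algorithm with budget $\lfloor R\rfloor$. Its value of $u$ is then at most $\nu$, and its value of $\lambda_+$ is at most $\frac1\pi\log R+3$. With $\beta$ chosen as for Eq. (5.4), Eq. (5.1) shows that every competitor with norm at most $U$ and $V\le\nu^2M'$ has
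$$L\ge\Big(1-\nu\Big(\frac{\log R}\pi+4\Big)\Big)M' .$$
This matches the loss of the competitor in Thm. 7.2 up to $O(\nu)$ per mistake.

The same profile shows that, when $U^2$ is of order $B$, neither randomization nor unlimited memory can remove the squared logarithm.

**THEOREM 7.3.** *Let $U\ge2$ and $T\ge1$. For every online classifier, possibly randomized and without a budget, there is a sequence of $T$ examples with $\mathbb E[M]\ge T/2$ and a competitor with norm at most $U$, $L=0$ and $V\le\pi^2T/\log^2(U^2)$.*

*Proof.* Present $\mathbf x_t=\mathbf e_t\in\mathbb R^T$. Independent uniform labels force at least $T/2$ expected mistakes, so some fixed labeling does too. Take $w$ from Lemma 7.1 with $R=U^2$, and note that $w(0)\ge\frac1\pi\log(8\pi)>1$. Define
$$g_t=\frac1{w(0)}\sum_{\tau=1}^Ty_\tau\,w(t-\tau)\,\mathbf e_\tau .$$
Then $y_tg_t(\mathbf x_t)=1$, $\|g_t\|\le U$ and $\|g_t-g_{t'}\|^2\le|t-t'|/w(0)^2$. Hence $V\le T/w(0)^2\le\pi^2T/\log^2(U^2)$. □

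## 8. Discussion

Our bounds describe how large an average margin a competitor can keep on the examples that a budget algorithm misclassifies. Limited memory contributes $U/\sqrt{B+1}$, and movement contributes about $\frac1\pi\log B\cdot\sqrt{V/M}$. The lower bound shows that an adversary can collect both contributions at once. The upper bounds show that, to leading order, it can collect no more.

The results also bear on a question raised in [5], about many classifiers that share one memory. Give each task $a$ its own kernel, and let instances of different tasks be orthogonal, which is the simplest case of the multitask kernels in [2]. If $g_t^a$ is the competitor's hypothesis for task $a$ and $V_a$ is its squared 2-variation, then $\|g_t\|^2=\sum_a\|g_t^a\|^2$ and $V\le\sum_aV_a$. Thm. 5.1 gives
$$M\le2U^2+4L+4\lambda_+^2\sum_aV_a\qquad\text{whenever}\quad U^2=\max_t\sum_a\|g_t^a\|^2\le\frac{B+1}4 .$$
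The number of tasks does not appear, and the competitor may reallocate its capacity over time. A task whose hypothesis $g$ is switched on and later off contributes $O(\|g\|^2\log^2B)$ to the drift term, whereas the path-length bound charges order $\|g\|\sqrt B$.

Some questions remain open. The gain from $\sqrt B$ to $\log^2B$ is asymptotic, and we have not evaluated the algorithms empirically. The second-order term in the drift coefficient is $O(1)$ with tuning and $O(\sqrt{\log B})$ without it, and we do not know whether this difference is necessary. Finally, Thm. 7.3 determines the order of the coefficient of $V$ for randomized algorithms, but not its leading constant.
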